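# Periodic tasks with divisible periods: from the mixing set to several processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preemptive scheduling, with migration, of periodic tasks with divisible (harmonic) periods on $m$ identical processors. Offsets and deadlines are arbitrary. A basic one-processor case is an optimization problem over the mixing set with divisible capacities. For every fixed $m$, we give a polynomial-time feasibility test and a compact extended formulation for the polytope of feasible execution times. For fixed $m$ and integer data, we also give an optimal scheduler that spends polynomial time on each time slot. When $m$ is part of the input, we prove that feasibility is #P-hard under Turing reductions.

**Keywords:** Mixing set, Periodic Scheduling, Harmonic Periods, Dynamic Programming, Extended Formulations.

## 1 Introduction

A *periodic task system* is a set $N=\{1,\dots,n\}$ of tasks. Task $i$ has a period $T_i\ge1$, a relative deadline $D_i\ge1$ and an offset $O_i\ge0$, all integer, and a rational execution time $C_i\ge0$. For $j=0,1,\dots$, it releases a job that must receive $C_i$ units of processing within its *window* $[O_i+jT_i,\,O_i+jT_i+D_i)$. Jobs may be interrupted and moved between processors, but a task never occupies two processors at once, and its jobs are served in order. The system is *feasible* on $m$ identical processors if all jobs can be served. For integer $C_i$, this is equivalent (by Lemma 1) to the solvability of

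$$
\begin{aligned}
C_i\Big(\Big\lfloor \tfrac{t-O_i-D_i}{T_i}\Big\rfloor+1\Big)\ \le\ \sum_{\tau=0}^{t-1}y_{i\tau}\ &\le\ C_i\max\Big\{0,\Big\lceil \tfrac{t-O_i}{T_i}\Big\rceil\Big\} && i\in N,\ t\ge0;\\
\sum_{i\in N}y_{it}\ &\le\ m && t\ge 0;\\
y_{it}\ &\in\ \{0,1\} && i\in N,\ t\ge0.
\end{aligned}
\tag{1}
$$

This is also a production planning model, in which $n$ items with periodic demands and bounded stocks share $m$ machines. The periods are *divisible* if, of any two, one divides the other. We write $H$ for the largest period and $L$ for the binary encoding size of the input.

For arbitrary periods, feasibility is coNP-hard already on one processor [2], even with zero offsets [8]. Suppose that $m=1$, $O_i=0$ and $D_i\le T_i$. Then the system is feasible exactly when the work due by time $s$ never exceeds $s$ [2], that is, when

$$
\min\Big\{s+\sum_{i\in N}C_iy_i \;\Big|\; s+T_iy_i\ge D_i-T_i\ (i\in N),\ s\ge0,\ y\in\mathbb Z^n\Big\}\ \ge\ 0. \tag{2}
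$$

For divisible periods, the feasible region of (2) is a mixing set with divisible capacities. Zhao and de Farias [15] showed how to optimize over it in polynomial time, and Conforti, Di Summa and Wolsey [5] found a compact extended formulation. Conforti and Zambelli [6] obtained both results from one short dynamic program. On the scheduling side, Bonifaci, Marchetti-Spaccamela, Megow and Wiese [4] gave polynomial tests for harmonic tasks on one processor, and Deppert and Jansen [7] used the mixing set to compute response times.

Much less is known for $m\ge2$. If $D_i=T_i$ for all $i$, feasibility depends only on the ratios $C_i/T_i$, and an efficient scheduler exists [1]. For other deadlines there are tests that are accurate up to a constant factor in processor speed, for instance with zero offsets [3]. The standard exact test solves Horn's flow problem [10] on a network that contains every job of a full cycle, and this network has exponential size even for divisible periods. The obstacle is that a certificate of infeasibility is no longer one interval of time, as in (2), but a union of possibly exponentially many. We know of no earlier polynomial test for divisible periods on two processors, even with zero offsets and $D_i\le T_i$.

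We recall that an *extended formulation* of a polyhedron is a linear system in a larger space that projects onto it. It is *compact* if its size is polynomial in the size of the input.

We prove the following for divisible periods, with arbitrary offsets and deadlines.

- Feasibility can be decided in time $(n+1)^{O(m)}\operatorname{poly}(L)$, which is polynomial for fixed $m$ (Theorem 6).
- For fixed $m$, the feasible vectors $(C_1,\dots,C_n)$ have a compact extended formulation (Theorem 7).
- For fixed $m$ and integer execution times, every feasible system can be scheduled with polynomial time per slot (Theorem 9).
- If $m$ is part of the input, feasibility is #P-hard under Turing reductions (Theorem 10).

So, unless P = NP, neither the divisibility of the periods nor the bound on $m$ can be dropped from the polynomial test. We leave open whether the exponent must grow with $m$. Sporadic tasks are not covered.

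The starting point is the observation of [6] that each level of their recursion meets only linearly many right-hand sides. Its counterpart here is that a recursive subdivision of time meets only $2n+1$ types of interval of each length. Sharing computations in this way is familiar from compressed words [12]. It is not enough by itself, because flow problems on hierarchically described networks are hard in general [11]. The second ingredient is a polynomial bound on the number of ways in which a violated cut needs to cross a given instant.

## 2 The transformed problem

Throughout, the periods are divisible. *Slot* $t$ is the interval $[t,t+1)$. For a finite set $J$ of jobs, let $Y_t(J)$ be the set of tasks that have a job in $J$ whose window contains slot $t$. We need the following form of Horn's condition [10].

**Lemma 1** *Consider countably many jobs with integer requirements $p_j$ and bounded windows with integer ends. Assume that, within each task, both ends of the windows are nondecreasing in the order of service. The jobs can be served if and only if*

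$$
\sum_{j\in J}p_j\ \le\ \sum_t\min\{m,|Y_t(J)|\}\qquad\text{for every finite set } J \text{ of jobs.}\tag{3}
$$

*In that case there is a schedule that changes only at integer times.*

*Proof.* Necessity is clear. For finitely many jobs, build a network with the following arcs:

- from the source to job $j$, with capacity $p_j$;
- from a job of task $i$ to a node $(i,t)$, with infinite capacity, for each slot $t$ in its window;
- from $(i,t)$ to a node $t$, with capacity 1;
- from $t$ to the sink, with capacity $m$.

A cheapest cut whose source side contains exactly the jobs in $J$ has capacity $\sum_{j\notin J}p_j+\sum_t\min\{m,|Y_t(J)|\}$. So (3) gives an integral flow that serves all jobs. If two units of one task are served out of order, the assumption on the windows allows us to exchange them. The countable case follows from König's lemma, since each job has finitely many possible sets of slots. $\square$

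By rescaling time, (3) also characterizes feasibility for rational $C$. We extend the jobs of each task periodically in both directions. This does not affect (3), because a finite set of jobs can be shifted by a multiple of $H$. From now on a *release* of task $i$ is any integer congruent to $O_i$ modulo $T_i$, and a *deadline* is any integer congruent to $O_i+D_i$.

**Paths.** A *path* on $[s,e]$ is a sequence $X=(X_s,\dots,X_e)$ of subsets of $N$ that satisfies two rules:

- $i\in X_t\setminus X_{t-1}$ only if $t$ is a release of $i$;
- $i\in X_{t-1}\setminus X_t$ only if $t$ is a deadline of $i$.

Let $\Delta_t$ be the set of tasks with a deadline at $t$, and put $\kappa_i=\lceil D_i/T_i\rceil-1$. For $q\in\{0,\dots,m\}$, define

$$
c_q(X)=\sum_{t=s+1}^{e}\Big(\min\{m,\,q+|X_{t-1}|\}-\sum_{i\in X_{t-1}\cap\Delta_t}C_i+\sum_{i\in X_t\setminus X_{t-1}}\kappa_iC_i\Big).\tag{4}
$$

The *cost* of $X$ is $c_0(X)$.

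A *run* of task $i$ is a maximal interval $[a,b)$ of slots $t$ with $i\in X_t$. Suppose that $X_s=X_e=\emptyset$. Then $a$ is a release and $b$ is a deadline. The number of deadlines in $(a,b]$, minus $\kappa_i$, is the integer

$$w=\frac{b-a-D_i}{T_i}+1,$$

which we call the *weight* of the run. The run contains exactly $\max\{0,w\}$ windows of task $i$, and

$$
c_0(X)=\sum_t\min\{m,|X_t|\}-\sum_{i\in N}C_i\cdot(\text{total weight of the runs of } i).\tag{5}
$$

**Regular paths.** Define

$$u_i(t)=(t-O_i)\bmod T_i,\qquad v_i(t)=(O_i+D_i-t-1)\bmod T_i .$$

These are the distances from slot $t$ to the previous release and to the next deadline. Let $\mathcal F_t$ be the family of subsets of $N$ that differ in at most $2m-2$ elements from a set of the form

$$
\{i\in N \mid u_i(t)\le\alpha,\ v_i(t)\le\beta,\ D_i\le\delta\},\qquad \alpha,\beta,\delta\in\mathbb Z.\tag{6}
$$

There are at most $(n+1)^3$ sets (6), and the empty set is one of them. Hence

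$$|\mathcal F_t|\le f:=(n+1)^{2m+1}.$$

A path is *regular* if $X_t\in\mathcal F_t$ for all $t$.

**Lemma 2** *If the system is feasible, every path that begins and ends with $\emptyset$ has nonnegative cost. If it is infeasible, some regular path that begins and ends with $\emptyset$ has negative cost.*

*Proof.* Given a path $X$ with empty ends, let $J$ be the set of jobs whose windows lie in runs of their tasks. Then $Y_t(J)\subseteq X_t$, so (3) and (5) give the first statement.

Now let $J$ violate (3), and write $Y_t=Y_t(J)$. Put $Z_t=N$ if $|Y_t|\ge m$, and $Z_t=Y_t$ otherwise. Consider a task $i$ and a maximal interval $I=[a,b)$ of slots $t$ with $i\in Z_t$. Let $a'$ be the first release of $i$ with $a'\ge a$, and let $b'$ be its last deadline with $b'\le b$. If $b-a\ge D_i$, put $i$ in $X_t$ for $a'\le t<b'$. Doing this for all $i$ and $I$ defines a path $X$ with empty ends.

If no run is created in $I$, then $I$ contains no window of $i$. If a run is created, then $b'-a'>D_i-2T_i$. Its weight is therefore nonnegative, and equals the number of windows of $i$ in $I$. Every window of a job in $J$ lies in one of the intervals $I$ of its task. Also, $X_t\subseteq Z_t$ gives $\min\{m,|X_t|\}\le\min\{m,|Y_t|\}$. By (5), the cost of $X$ is negative.

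It remains to check that $X$ is regular. If $|Y_t|<m$, then $|X_t|\le m-1\le 2m-2$, so $X_t\in\mathcal F_t$. Otherwise, let $[a,b)$ be the maximal interval of slots around $t$ on which $|Y_\tau|\ge m$. The set $Y_{a-1}\cup Y_b$ has at most $2m-2$ elements. For any task $i$ outside it, the interval $I$ containing $t$ is exactly $[a,b)$. For such a task,

$$i\in X_t\iff u_i(t)\le t-a,\quad v_i(t)\le b-t-1,\quad D_i\le b-a .$$

Thus $X_t\in\mathcal F_t$. $\square$

## 3 The algorithm

Let $1=\tau_0<\tau_1<\dots<\tau_p=H$ be the distinct numbers among $1,T_1,\dots,T_n$. We subdivide $[0,H]$ recursively. An interval of length $\ell$, where $\tau_k<\ell\le\tau_{k+1}$, is cut into two parts, the first of which has length $\tau_k\lfloor \ell/(2\tau_k)\rfloor$. By induction, the ends of such an interval are multiples of $\tau_k$. We obtain a binary tree whose leaves have length 1. Its nodes of length $\tau_k$ are all the intervals $[j\tau_k,(j+1)\tau_k]$ in $[0,H]$, and they are all subdivided in the same way.

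For a node $B=[s,e]$, let $E(B)$ be the set of tasks with a release or a deadline in $(s,e]$. Two nodes have the same *type* if they have the same length, the same set $E$, and left ends that are congruent modulo $T_i$ for every $i\in E$.

**Lemma 3** *The nodes have $O(\log 2H)$ distinct lengths, and at most $2n+1$ types of each length.*

*Proof.* Let $\rho=\tau_{k+1}/\tau_k$. A node of length greater than $\tau_k$ that lies $h$ steps below a node of length $\tau_{k+1}$ has length $\tau_k\lfloor\rho/2^h\rfloor$ or $\tau_k\lceil\rho/2^h\rceil$. This gives $O(\log\rho)$ lengths. Summing over $k$ proves the first claim.

Fix a length $\ell$, and let $\tau$ be the least $\tau_k$ with $\tau_k\ge\ell$. For the nodes $B=[s,e]$ of length $\ell$, the intervals $(s,e]$ are disjoint, and their family is invariant under translation by $\tau$ modulo $H$. Every period smaller than $\tau$ divides both $s$ and $\ell$, so its task belongs to $E(B)$. The nodes for which $E(B)$ contains no other task form one type.

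For any other node, choose $i\in E(B)$ with the largest period, so that $\tau$ divides $T_i$. Suppose that $(s,e]$ contains a release of $i$. The releases form one class modulo $T_i$, so disjointness and translation invariance determine $s$ modulo $T_i$. This determines $s$ modulo every smaller period, and hence $E(B)$ and the type. The same holds if $(s,e]$ contains a deadline of $i$. So there are at most $2n$ further types. $\square$

For $E\subseteq N$, let $\mathcal F_t(E)=\{S\cap E\mid S\in\mathcal F_t\}$. By (6), this family depends only on the residues of $t$ modulo $T_i$, $i\in E$.

Let $B=[s,e]$ be a node and $E=E(B)$. We define numbers $z_B(P,Q,q)$ for $P\in\mathcal F_s(E)$, $Q\in\mathcal F_e(E)$ and $0\le q\le m$. The parameter $q$ counts, up to $m$, the tasks outside $E$ that stay on the path throughout $B$.

If $B$ is a leaf, then

$$
z_B(P,Q,q)=\begin{cases}c_q(P,Q)&\text{if }(P,Q)\text{ is a path on }B,\\+\infty&\text{otherwise.}\end{cases}\tag{7}
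$$

Otherwise, let $B'=[s,r]$ and $B''=[r,e]$ be the children of $B$, with $E'=E(B')$ and $E''=E(B'')$. Then

$$
z_B(P,Q,q)=\min_R\ \big\{z_{B'}(P\cap E',R\cap E',q')+z_{B''}(R\cap E'',Q\cap E'',q'')\big\}.\tag{8}
$$

Here $R$ ranges over the members of $\mathcal F_r(E)$ with $R\setminus E'=P\setminus E'$ and $R\setminus E''=Q\setminus E''$, and

$$q'=\min\{m,\,q+|R\setminus E'|\},\qquad q''=\min\{m,\,q+|R\setminus E''|\}.$$

**Lemma 4**

*(i) If $z_B(P,Q,q)$ is finite, it equals $c_q(X)$ for some path $X$ on $B$ from $P$ to $Q$ whose sets lie in $E(B)$.*

*(ii) If $X$ is a path on $B$ with $X_t\in\mathcal F_t(E(B))$ for all $t$, then $z_B(X_s,X_e,q)\le c_q(X)$.*

*(iii) The function $z_B$ depends only on the type of $B$.*

*Proof.* All three statements hold at the leaves, and we use induction.

A task of $E\setminus E'$ has no release or deadline in $(s,r]$. On $B'$ it is therefore in all sets of a path or in none, and it affects (4) only through the first term. So paths on $B'$ from $P$ to $R$, with sets in $E$, exist only if $P\setminus E'=R\setminus E'$. In that case, intersecting with $E'$ maps them bijectively to the paths from $P\cap E'$ to $R\cap E'$ with sets in $E'$. The value $c_q$ of a path equals the value $c_{q'}$ of its image. The same holds on $B''$.

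Now (i) follows by joining two paths at a minimizing $R$, and (ii) follows by taking $R=X_r$. For (iii), the type of $B$ determines the types of its children and the three families $\mathcal F_s(E)$, $\mathcal F_r(E)$, $\mathcal F_e(E)$. $\square$

At the root we have $E=N$ and $\mathcal F_H=\mathcal F_0$. Let $G$ be the digraph on $\mathcal F_0$ that has an arc $(P,Q)$ of length $z_{[0,H]}(P,Q,0)$ whenever this number is finite. Loops are allowed.

**Lemma 5** *The system is feasible if and only if $G$ has no cycle of negative length.*

*Proof.* If the system is infeasible, take the regular path of Lemma 2. Extend it by empty sets so that its ends are multiples of $H$, and cut it at the multiples of $H$. By Lemma 4(ii), the pieces give a closed walk of negative length in $G$.

Conversely, by Lemma 4(i), a negative cycle gives a path of negative cost on some interval $[0,kH]$ that begins and ends with the same set $P$. Repeat this path many times. Extend it to the left by inserting each task of $P$ at a release in $(-H,0]$. Extend it to the right by removing each task of $P$ at its next deadline. The cost of the two extensions does not depend on the number of repetitions. We thus obtain a path with empty ends and negative cost, and the system is infeasible by Lemma 2. $\square$

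**Theorem 6** *The feasibility of a periodic task system with divisible periods on $m$ identical processors can be decided in time $(n+1)^{O(m)}\operatorname{poly}(L)$.*

*Proof.* Going through the lengths in decreasing order, keep one node of each type and generate its children. Then evaluate (7) and (8) in increasing order of length. By Lemma 3, these recursions have $O(mnf^3\log 2H)$ terms in total. By Lemma 4(i), all finite values have polynomial encoding size. Finally, the Bellman–Ford algorithm tests $G$ for a negative cycle with $O(f^3)$ operations. $\square$

## 4 A compact extended formulation

Fix the periods, deadlines and offsets. Let $\mathcal P\subseteq\mathbb R^n$ be the closure of the set of rational vectors $C$ that are feasible on $m$ processors. We turn the recursion into linear inequalities, following the method of Martin, Rardin and Campbell [13].

Whether $z_B(P,Q,q)$ is finite does not depend on $C$. Introduce a variable $\zeta_B(P,Q,q)$ for each type $B$ and each triple with a finite value, and a variable $\pi(P)$ for each $P\in\mathcal F_0$. Consider the system

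$$
\begin{aligned}
\zeta_B(P,Q,q)&\le c_q(P,Q) &&\text{for the finite cases of (7)};\\
\zeta_B(P,Q,q)&\le\zeta_{B'}(P\cap E',R\cap E',q')+\zeta_{B''}(R\cap E'',Q\cap E'',q'') &&\text{for the finite terms of (8)};\\
\pi(Q)-\pi(P)&\le\zeta_{[0,H]}(P,Q,0) &&\text{for the arcs of } G;\\
C&\ge0 .
\end{aligned}\tag{9}
$$

By (4), this system is linear in $(C,\zeta,\pi)$, and its coefficients are integers of polynomial encoding size.

**Theorem 7** *For divisible periods, $\mathcal P$ is a polytope and (9) is an extended formulation for it with $O\big(m(n+1)^{6m+4}\log 2H\big)$ variables and inequalities. For fixed $m$ the formulation is compact and can be written down in polynomial time.*

*Proof.* Let $C$ be rational and feasible. By Lemma 5, $G$ has no negative cycle, so it has a potential $\pi$. Then $(C,z,\pi)$ satisfies (9).

Conversely, if $(C,\zeta,\pi)$ satisfies (9), induction on the length of $B$ gives $\zeta\le z$. So $\pi$ is a potential for $G$, and $G$ has no negative cycle.

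The projection of (9) is thus a rational polyhedron whose rational points are exactly the feasible vectors. It therefore equals $\mathcal P$. It is bounded because $C_i\le D_i$. The size was counted in the proof of Theorem 6. $\square$

In particular, for fixed $m$, one linear program of polynomial size finds the least processor speed at which a system is feasible, or the largest admissible execution time of a task.

**Example.** Let $m=2$, with zero offsets, $D_1=D_2=1$, $T_1=T_2=2$, and $D_3=T_3=2^k$, where $k\ge2$. The tree has $2^{k+1}-1$ nodes but only $2k+2$ types.

Consider the path that equals $\{1,2,3\}$ in the even slots of $[0,2^k)$, equals $\{3\}$ in the odd slots, and is empty elsewhere. It reaches the capacity $m$ in $2^{k-1}$ separate intervals. Its cost is nonnegative exactly when

$$2^{k-1}(C_1+C_2)+C_3\le 3\cdot2^{k-1}.$$

This inequality and the bounds $0\le C_i\le D_i$ describe $\mathcal P$. Indeed, task 3 can receive one unit in each odd slot and $\min\{1,2-C_1-C_2\}$ units in each even slot.

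## 5 Computing a schedule

Let the system be feasible and let $C$ be integer. We may assume $O_i<T_i$. The jobs added by this assumption do not affect feasibility, and the slots given to them can be left idle.

Suppose that some slots have been scheduled without missing a deadline, and move the origin to the present time. The *stock* $\sigma_i$ is the work already done on jobs of task $i$ with positive deadlines. Jobs of the periodic extension that were released before the schedule began count as done.

Let $\nu_i(b)$ be the number of deadlines of $i$ in $(0,b]$. The unfinished work of task $i$ that is due by time $b$ is

$$\max\{0,\ C_i\nu_i(b)-\sigma_i\}.\tag{10}$$

Let $d_i$ be the least $b$ for which (10) is positive, with $d_i=\infty$ if there is none. Enlarge $\mathcal F_t$ by allowing, besides the sets (6), the sets

$$\{i\in N\mid v_i(t)\le\beta,\ d_i\le\delta\},\qquad\beta,\delta\in\mathbb Z.\tag{11}$$

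Then $|\mathcal F_t|\le2f$, and $\mathcal F_t(E)$ still depends only on the residues of $t$ modulo $T_i$, $i\in E$. So Section 3 applies to the enlarged families. Let $G$ be the resulting digraph.

**Lemma 8** *The schedule can be continued forever if and only if every walk in $G$ from a set $P$ to $\emptyset$ has length at least $-\sum_{i\in P}\sigma_i$.*

*Proof.* We apply Lemma 1 to the unfinished work, with windows truncated at time 0. For a path $X$ that starts at time 0 and ends with $\emptyset$, put $\hat c(X)=c_0(X)+\sum_{i\in X_0}\sigma_i$. Formula (5) holds for $\hat c$, except that a run $[0,b)$ of task $i$ now contributes $C_i\nu_i(b)-\sigma_i$ in place of $C_iw$.

By (10), this contribution is at most the unfinished work whose windows lie in the run. Runs that start later contain only untouched jobs. As in Lemma 2, it follows that $\hat c(X)\ge0$ whenever the schedule can be continued. Lemma 4(i) then gives the condition on walks.

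If the schedule cannot be continued, repeat the construction of Lemma 2 with one change. For an interval $I=[0,b)$ of task $i$, create the run $[0,b')$ if $d_i\le b$, and no run otherwise. The contribution of $I$ is then exactly (10), so $\hat c(X)<0$.

The proof of regularity is unchanged when the interval $[a,b)$ on which $|Y_\tau|\ge m$ has $a>0$. When $a=0$, a task $i\notin Y_b$ belongs to $X_t$ exactly when $v_i(t)\le b-t-1$ and $d_i\le b$. This case is covered by (11). So $X$ is regular, and Lemma 4(ii) gives a walk that violates the condition. $\square$

**Theorem 9** *For a feasible system with divisible periods and integer data, a schedule on $m$ identical processors that meets all deadlines can be generated slot by slot, in time $(n+1)^{O(m)}\operatorname{poly}(L)$ per slot.*

*Proof.* Try every set of at most $m$ tasks that have a released, unfinished job. Accept a set if running it for one slot misses no deadline and leaves a schedule that can be continued. By Lemma 8 this is a shortest path computation, and $G$ has no negative cycle by Lemma 5. Some set is accepted, by the integrality statement in Lemma 1. The stocks satisfy $0\le\sigma_i\le C_i\lceil D_i/T_i\rceil$, so all numbers keep polynomial size. $\square$

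## 6 An unbounded number of processors

**Theorem 10** *If $m$ is part of the input, deciding feasibility on $m$ identical processors is #P-hard under polynomial-time Turing reductions. This holds even if the data are integer, all periods are powers of two, and $O_i+D_i\le T_i$ for every task.*

The rest of this section proves the theorem. We are given positive integers $a_1,\dots,a_k$ with sum $A$, and an integer $b$ with $0<b<A$. We must count the vectors $x\in\{0,1\}^k$ with $a^\top x=b$. This is #P-hard: counting perfect matchings [14] reduces to it by writing each edge as a number with two unit digits in a large base.

Since $O_i+D_i\le T_i$, only the jobs in $[0,H)$ matter. The *laxity* of a job of task $i$ is $D_i-C_i$. Write $y^+=\max\{0,y\}$. Condition (3) becomes $\Psi(J)\le0$ for all $J$, where

$$\Psi(J)=\sum_t\big(|Y_t(J)|-m\big)^+-(\text{total laxity of }J).$$

We call the first sum the *overload*. Jobs of zero laxity are *rigid*. In maximizing $\Psi$ we always include them in $J$. The *value* of a job is 1 if it belongs to $J$, and 0 otherwise.

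We make a maximizer of $\Psi$ simulate a threshold circuit that delivers each $x$ to one leaf of a binary tree. As in [9], rapidly decreasing weights enforce the order of evaluation. A gate can see only how many jobs are present. We therefore carry each bit by equally many jobs of values $x_i$ and $\bar x_i=1-x_i$, which keeps it invisible until it is needed. Copying a bit to both children roughly halves this number of jobs, and special routing levels restore it.

**The layout.** Let $h=k(k+1)$ and $H=2^hU$, where $U$ is chosen below. The nodes of level $l=0,\dots,h$ are the $2^l$ equal parts of $[0,H)$. The children of a node are its two halves, numbered 0 and 1. A task of level $l$ has period $H/2^l$, so it has one job in each node of that level.

Place disjoint intervals $Z_{-1},Z_0,\dots,Z_h$ in this order in $[0,U)$. The *zone* of a node of level $l$ is $Z_l$, translated by the left end of the node. The *span* of the node goes from the start of its zone to its right end. A span contains the zones of the node and of its descendants, and meets no other zone. Every job of a node will have its window in the span. The interval $Z_{-1}$ is used once, by some additional tasks of period $H$ that start the computation.

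Level $l$ has $\mu_{l,i}$ *inputs* labelled $x_i$ and as many labelled $\bar x_i$, for each $i$. Its zone is filled by a sequence of instructions of two kinds.

- A *drop* of an input takes one slot. The parent may provide a job whose window ends with this slot. The input has the value of that job, or 0 if there is none.
- A *test* with threshold $\theta$ is an interval that is the window of $m-\theta$ rigid *blocking* tasks.

We let $m$ be the number of non-blocking tasks. No window will begin or end strictly inside a test. The *count* in a slot is the number of non-blocking jobs of $J$ that cover it. The overload of a slot is then $(\text{count}-\theta)^+$ inside a test, and 0 elsewhere.

**Gates.** A *gate* is a task whose window begins with a test of its own, and whose laxity is half the length of that test. A gate is an *output* if its window ends at a drop in a child. It is an *amplifier* if its window extends to the right end of the node. The only tests that do not belong to gates are in the leaves, and they have total length $A$ in each leaf.

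Number the gates $1,\dots,K$ in the order in which their tests occur in $Z_{-1},Z_0,\dots,Z_h$. Give test $j$ the length

$$\ell_j=2A\,(2^{h+2})^{K-j+1}.$$

Apart from its own test, a window of gate $j$ meets only tests of later gates and of leaves. Their total length is at most $2^h(A+\sum_{j'>j}\ell_{j'})<\ell_j/2$. Adding the job of gate $j$ to $J$ therefore increases $\Psi$ if it raises the overload in its own test, and decreases $\Psi$ otherwise. Hence every maximizer obeys the rule

$$\text{a job of a gate has value 1}\iff\text{the count of the other jobs in its test is at least }\theta.\tag{12}$$

**The levels.** The levels $0,\dots,h-1$ form $k$ rounds. Round $r$ consists of a *splitting* level with *pivot* $r$, followed by $k$ *routing* levels with pivots $1,\dots,k$. Put $\mu_{h,i}=1$. For a level $l<h$ with pivot $p$, and for $i\ne p$, put

$$
\begin{aligned}
&\mu_{l,p}=0,\quad \mu_{l,i}=2\mu_{l+1,i}+2&&\text{at a splitting level},\\
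&\mu_{l,p}=1,\quad \mu_{l,i}=\mu_{l+1,i}+2&&\text{at a routing level}.
\end{aligned}
$$

Each of these numbers is reset to 1 in every round, so $\mu_{l,i}\le6k$. Thus $M=40k^2$ exceeds the total number of inputs of a node and its two children.

A routing level begins by dropping $\bar x_p$, creating $M$ amplifiers, and dropping $x_p$. Then levels of both kinds perform the following steps for each $i\ne p$ in turn.

1. Drop one input $\bar x_i$.
2. Create an output for every input $x_i$ of the two children.
3. Drop all inputs $x_i$.
4. Create an output for every input $\bar x_i$ of the two children.
5. Drop the remaining inputs $\bar x_i$.

Finally, rigid jobs released at the end of the zone supply the inputs $\bar x_p$ of child 0 and the inputs $x_p$ of child 1. The other pivot inputs of the children receive no job.

Given data $x\in\{0,1\}^k$, call child $c$ *selected* if the level is splitting or if $c=x_p$. The *intended values* in a node are as follows.

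- Inputs, and outputs to selected children, have the values of their labels.
- Amplifiers, and outputs to an unselected child, have value $x_p$.

Under the intended values, the number of jobs of the node that belong to $J$ and cover the whole span of a selected child $c$ depends only on $l$ and $c$. Add rigid tasks whose window is the span of one child, so that this number is the same for both children. Call it $\gamma_l$, and put

$$\Gamma_0=M+1,\qquad \Gamma_{l+1}=\Gamma_l+\gamma_l.$$

The *background* of a node is the number of jobs in $J$, from its ancestors or from the starting tasks, that cover its whole span.

**The thresholds.** Assume that the background is $\Gamma_l$ and that the inputs and the earlier gates have their intended values. In the test of an amplifier, the count of the other jobs is a constant plus a positive multiple of $x_p$.

Next consider the test of an output to child $c$, and restrict to data for which $c$ is selected. The count of the other jobs is a constant plus a positive multiple of the label of the output. To see this, note that the bits other than $i$ contribute constants, since their jobs are constant or occur in complementary pairs. In step 2, the remaining inputs $x_i$ outnumber the inputs $\bar x_i$. In step 4, there remain $\mu_{l,i}-1$ inputs $\bar x_i$, against $\mu_{l,i}-2$ outputs $x_i$ to selected children.

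In each case, let $\theta$ be the larger of the two possible counts. If $g$ amplifiers of the node precede the test, then

$$\Gamma_l\le\theta<\Gamma_l+M+g.\tag{13}$$

At a routing level, outputs to child 0 have $\theta<\Gamma_l+M$, and outputs to child 1 have $\theta\ge\Gamma_l+M$. In their tests, the count of the other jobs is at least $\Gamma_l+M$ if $x_p=1$, and is smaller if $x_p=0$. So (12) gives every gate its intended value, including the outputs to an unselected child.

Call a node of level $l$ *active with data $x$* if its background is $\Gamma_l$ and its inputs have the values of their labels. Call it *high* if its background is at least $\Gamma_l+M$, and *low* if its background is at most $\Gamma_l-M$. The construction gives the following.

- At an active splitting node, both children are active. Child $c$ has the data of its parent with $x_p$ replaced by $c$.
- At an active routing node, child $x_p$ is active with the same data. Because of the amplifiers, the other child is high if $x_p=1$ and low if $x_p=0$.
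- At a high node, all gates have value 1, by (13) and induction along the zone. Both children are high.
- At a low node, all gates have value 0 in the same way. Both children are low.

**The root and the leaves.** The starting tasks include a *control* task with window $[0,H)$ and laxity $\lambda$. They also include $M$ amplifiers with tests in $Z_{-1}$, thresholds $1,\dots,M$, and windows that end at $H$. Rigid jobs released at the end of $Z_{-1}$ supply all inputs $\bar x_i$ of the root.

If the control job is not in $J$, the root is low. If it is in $J$, the root is active with data 0. In that case every $x\in\{0,1\}^k$ is the data of exactly one active leaf, and all other leaves are high or low.

For $i=1,\dots,k$ in turn, a leaf drops $\bar x_i$, performs a test of length $a_i$ with threshold $\Gamma_h+k-i+1$, and drops $x_i$. It also has a *reader* job, whose window is the zone and whose laxity is an integer $b'\in[0,A]$. Readers cover no test of a gate, so they do not affect (12).

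- In an active leaf, test $i$ has overload 1 per slot if $x_i=1$ and the reader is in $J$, and overload 0 otherwise. The best contribution of the leaf to $\Psi$ is $(a^\top x-b')^+$.
- In a high leaf, including the reader increases $\Psi$ by $A-b'$.
- A low leaf has no overload, with or without the reader.

**The reduction.** Among sets $J$ without the control job, the maximum of $\Psi$ is 0: a maximizer contains no gate and has no overload. Among sets with the control job, the maximum is $\psi(b')-\lambda$, where

$$\psi(b')=\psi_0+\psi_1\,(A-b')+\sum_{x\in\{0,1\}^k}(a^\top x-b')^+$$

and $\psi_0,\psi_1$ do not depend on $b'$. So the system is feasible if and only if $\lambda\ge\psi(b')$.

Choose for $U$ the least power of two that is at least $m$ times the total length of $Z_{-1},\dots,Z_h$. Then $0\le\psi(b')\le H$. The construction has $m=O(k^4)$ processors and $O(k^8)$ tasks, and all its numbers have polynomial encoding size. Binary search on $\lambda$ therefore finds the integer $\psi(b')$ with polynomially many feasibility tests. Finally,

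$$\psi(b-1)-2\psi(b)+\psi(b+1)=\big|\{x\in\{0,1\}^k\mid a^\top x=b\}\big|.$$

This proves Theorem 10. $\square$
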